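# On the Left Spectrum of Quaternion Convolution: Completeness, a Spectral Theorem and Zero Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sfikas and Retsinas showed that the right Quaternion Fourier Transform of a kernel, taken with any axis, consists of left eigenvalues of the associated circulant matrix $C$. We prove that there are no other left eigenvalues. The left spectrum is a union of points and spheres, and the singular values of $C-\lambda I$ are the extreme distances from $\lambda$ to them. This description holds for every quaternion matrix whose four real components are commuting normal matrices. Conversely, a matrix belongs to this class as soon as it has orthonormal left eigenbases over three complex subfields with linearly independent axes. A great circle of axes does not suffice.

We then remove periodicity, in one dimension. For zero-padded convolution of length $N$ with three taps, the outer two linearly independent over $\mathbb R$, the left spectrum consists of $N$ points and order $N^2$ explicit circles. For a generic two-sided kernel with four or more taps, the limit set of the left spectra has dimension at most two. For a nonempty open set of such kernels, order $N^2$ isolated left eigenvalues fill a piece of surface, and the natural analogue of the Schmidt–Spitzer theorem fails.

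## 1 Introduction

A quaternion can hold all channels of a color pixel or a polarized sample. This has led to quaternionic filters, Fourier transforms and neural networks [1, 2], in which the basic linear operation is convolution with a quaternion-valued kernel.

Over $\mathbb C$, the Fourier transform of the kernel is the spectrum of circular convolution. Over $\mathbb H$ there is one Quaternion Fourier Transform (QFT) for each *axis*, that is, for each pure unit quaternion $\mu$. Sfikas and Retsinas [3, Proposition 3.5] proved that a circulant matrix $C$ with kernel $(c_n)$ satisfies

$$Cx=\lambda_k^\mu x,\qquad x_m=e^{2\pi\mu km/N},\qquad \lambda_k^\mu=\sum_n c_ne^{-2\pi\mu kn/N},\tag{1}$$

with a dual statement for $C^H$. The right QFT thus gives part of the *left* spectrum $\sigma_l(C)$. They also point out that no spectral theorem is available for left eigenvalues.

We ask whether (1) gives the whole left spectrum, exactly which matrices admit such eigenbases, and what replaces (1) when the signal is padded with zeros instead of being wrapped around. Our contributions are as follows.

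1. **Complete eigenstructure.** Call a matrix *left-normal* if its four real components are commuting normal matrices. Circular convolutions in any dimension are examples. For every left-normal $A$ we find all left eigenvalues, all eigenvectors and the singular value decomposition of every $A-\lambda I$ (Proposition 3.2). In particular, (1) is exhaustive, and $s_{\min}(A-\lambda I)=\operatorname{dist}(\lambda,\sigma_l(A))$.

2. **A left spectral theorem.** A quaternion matrix is left-normal if and only if it has an orthonormal basis of left eigenvectors with entries in $\mathbb R+\mathbb R\mu$ for each of three linearly independent axes $\mu$ (Proposition 3.5). We also give a version without orthogonality. One $4\times4$ matrix shows that both versions are sharp (Proposition 3.6).

3. **Zero padding with three taps.** We compute the left spectrum for every $N$ (Proposition 4.3). If the outer taps are linearly independent over $\mathbb R$, it contains order $N^2$ circles, which fill a solid three-dimensional ellipsoid in the limit.

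4. **Zero padding with longer kernels.** For every finite two-sided kernel in one dimension, limit points of the left spectra satisfy a root condition of Schmidt–Spitzer type (Proposition 4.2). From four taps on, a second condition appears, which has no complex counterpart. For generic kernels it confines the limit set to dimension at most two. For each support of this length, a nonempty open set of kernels has a region containing $\kappa N^2+O(N)$ left eigenvalues, with $\kappa>0$ (Proposition 4.7).

Section 2 reviews the difficulties and earlier work. Section 3 treats circulant and left-normal matrices, and Section 4 treats zero padding. Section 5 gives applications, and Section 6 concludes. Notation is collected in the Appendix.

## 2 Difficulties with the left spectrum and earlier work

a) *Few general results.* Left eigenvalues always exist [4], but they are not invariant under quaternionic similarity [5]. Huang and So [6] solved the $2\times2$ case, where the left spectrum is one point, two points or a sphere. For larger matrices, Sebek [7] gives a Newton method and finds spherical components and examples with more than $N$ isolated left eigenvalues.

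b) *The QFT gives only a block form.* Pan and Ng [8] reduce a quaternion circulant to blocks of size one and two, and [3] computes singular values from such blocks. This reduction is a quaternionic similarity, so it need not preserve the left spectrum. We use a real similarity instead. The left spectrum of each resulting block can then also be read from [6], so this first step is elementary. A related invertibility criterion for summable kernels on $\mathbb Z$ is the quaternionic Wiener–Lévy theorem of [9].

c) *Normality concerns the right spectrum.* The usual spectral theorem over $\mathbb H$ is about right eigenvalues [5]. The left spectrum in [10] is taken with respect to a scalar multiplication adapted to the operator. Here scalars always act entrywise.

d) *Toeplitz theory does not transfer directly.* Schmidt and Spitzer [11] found the limit spectrum of complex banded Toeplitz matrices, and Widom [12] treated the block case. We borrow from this theory the idea of ordering the roots of the symbol by modulus. A left eigenvalue, however, enters the complex form of the matrix as a $2\times2$ block with four real parameters, so the determinant is not holomorphic in it. Recent work on quaternion Toeplitz matrices [13, 14] concerns right eigenvalues and singular values.

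## 3 Circulant matrices, left-normal matrices and their Fourier eigenvectors

### 3.1 Left-Normal Matrices

Write $A\in\mathbb H^{N\times N}$ as $A_0+A_1\mathbf i+A_2\mathbf j+A_3\mathbf k$ with real components. We call $A$ *left-normal* if $A_0,\dots,A_3$ are normal and commute.

**Lemma 3.1.** *If $A$ is left-normal, then $\mathbb R^N$ has an orthonormal basis, made of single vectors $e_l$ and pairs $u_k,v_k$, such that*

$$Ae_l=d_le_l,\qquad Au_k=a_ku_k-b_kv_k,\qquad Av_k=b_ku_k+a_kv_k,\tag{2}$$

*where $d_l,a_k,b_k\in\mathbb H$ and $b_k\ne0$.*

Proof. Put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. One real orthogonal similarity brings a commuting family of real normal matrices to block-diagonal form, with blocks of size one and blocks $aI+bJ$ [15, Theorem 2.5.15]. Apply this to the four components. A pair with $b_k=0$ is counted as two single vectors. $\square$

Circular convolution $(Cx)_m=\sum_nc_nx_{m-n}$ on $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_D}$ is left-normal. The cases $D=1,2$ are the circulant and doubly block-circulant matrices. Put $k\cdot n=2\pi\sum_jk_jn_j/N_j$. For each pair $\{k,-k\}$ with $k\neq-k$, the normalized vectors $u_k\propto(\cos k\cdot m)_m$ and $v_k\propto(\sin k\cdot m)_m$ satisfy (2), with

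$$a_k=\sum_nc_n\cos(k\cdot n),\qquad b_k=-\sum_nc_n\sin(k\cdot n).\tag{3}$$

This follows from the addition formulas. If $k=-k$, the sine vector vanishes and the cosine vector has eigenvalue $a_k$. In both cases the right QFT of the kernel is $\lambda_k^\mu=a_k+b_k\mu$.

### 3.2 The Complete Left Eigenstructure

Let $\mathbb S$ be the set of axes. With the notation of Lemma 3.1, put

$$x_k^\mu=\frac{u_k+v_k\mu}{\sqrt2},\qquad \mathcal S_k=a_k+b_k\mathbb S.$$

The set $\mathcal S_k$ is a two-dimensional sphere of radius $|b_k|$.

**Proposition 3.2 (Left spectrum and singular values).** *Let $A$ be left-normal and let $\lambda\in\mathbb H$.*

1. *We have $Ax_k^\mu=(a_k+b_k\mu)x_k^\mu$ for every axis $\mu$, and*
$$\sigma_l(A)=\{d_l\}_l\cup\bigcup_k\mathcal S_k.$$
*The kernel of $A-\lambda I$ is the right span of those $e_l$ and $x_k^\mu$ whose eigenvalue is $\lambda$.*

2. *The singular values of $A-\lambda I$ are the numbers $|d_l-\lambda|$, together with the smallest and largest distance from $\lambda$ to each $\mathcal S_k$. An orthonormal basis of right singular vectors is given by the $e_l$ and $x_k^{\pm\nu_k}$, where $\nu_k$ is an axis with $V(\bar b_k(a_k-\lambda))\in\mathbb R_{\geq0}\,\nu_k$.*

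3. *In particular, $s_{\min}(A-\lambda I)=\operatorname{dist}(\lambda,\sigma_l(A))$ and $\|A\|=\max\{|q|:q\in\sigma_l(A)\}$.*

Proof. Real matrices commute with quaternion scalars. In the basis of Lemma 3.1, $A-\lambda I$ therefore has blocks $d_l-\lambda$ and $B=pI+bJ$, where $p=a_k-\lambda$ and $b=b_k$. It suffices to study $B$.

The vector $x^\mu=(1,\mu)^T/\sqrt2$ satisfies $Jx^\mu=\mu x^\mu$, so $Bx^\mu=(p+b\mu)x^\mu$. The vectors $x^\mu$ and $x^{-\mu}$ are orthonormal. Write $V(\bar bp)=\tau\nu$ with $\tau\geq0$ and $\nu\in\mathbb S$. Then

$$B^HB=(\bar pI-\bar bJ)(pI+bJ)=(|p|^2+|b|^2)I-2\tau\nu J.$$

Hence $x^{\pm\nu}$ are eigenvectors of $B^HB$ with real eigenvalues $|p|^2+|b|^2\pm2\tau$. On the other hand,

$$|p+b\mu|^2=|p|^2+|b|^2+2\tau\langle\nu,\mu\rangle,$$

and its extreme values on $\mathbb S$ are the same two numbers. This proves part 2.

It follows that $B$ is singular exactly when $p+b\mu=0$ for some axis $\mu$. Since $B\neq0$, its kernel is then $x^\mu\mathbb H$. This gives part 1, and part 3 follows. $\square$

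**Corollary 3.3.** *For circular convolution $C$ on $G$,*

$$\sigma_l(C)=\{\lambda_k^\mu:k\in G,\ \mu\in\mathbb S\}.$$

*One QFT with any fixed axis determines this set, through $a_k=(\lambda_k^\mu+\lambda_{-k}^\mu)/2$ and $b_k=(\lambda_{-k}^\mu-\lambda_k^\mu)\mu/2$.*

Proof. Combine Proposition 3.2 with (3), noting that $a_{-k}=a_k$ and $b_{-k}=-b_k$. $\square$

For $C^H$, the pair $(a_k,b_k)$ becomes $(\bar a_k,-\bar b_k)$. Its left spectrum therefore consists exactly of the conjugated left QFT values $\overline{a_k+\mu b_k}$, which completes the dual statement of [3].

As an example, take the $4\times4$ circulant of [8, Example 1], treated numerically in [7, Example 17]. Its left spectrum consists of the points $10\mathbf i+6\mathbf j+10\mathbf k$ and $-2-2\mathbf i+2\mathbf k$, and the sphere

$$(-3-2\mathbf i-\mathbf j+2\mathbf k)+(3+2\mathbf i-\mathbf j-2\mathbf k)\,\mathbb S.$$

### 3.3 A Spectral Theorem for Left Eigenvalues

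Let $\mathbb C_\mu=\mathbb R+\mathbb R\mu$. Call an axis $\mu$ *diagonalizing* for $A$ if $\mathbb C_\mu^N$ has a basis of left eigenvectors of $A$. Call it *unitary* if this basis can be chosen orthonormal. By (1), every axis is unitary for a circulant matrix.

For $p\in\mathbb H$ with coordinates $p_0,\dots,p_3$, let $A(p)=\sum_jp_jA_j$. With an auxiliary complex unit $\iota$, define the complex matrices

$$Z_\mu(p)=A(p)+\iota A(p\mu).$$

**Lemma 3.4.** *Let $u,v\in\mathbb R^N$. Then $x=u+v\mu$ is a left eigenvector of $A$ if and only if $z=u+\iota v$ is a common eigenvector of the matrices $Z_\mu(p)$, $p\in\mathbb H$.*

Proof. The real-linear maps $f_p(q)=\langle p,q\rangle+\iota\langle p\mu,q\rangle$ separate the points of $\mathbb H$ and satisfy $f_p(q\mu)=\iota f_p(q)$. Applied entrywise, they give

$$f_p(Ax-\lambda x)=Z_\mu(p)z-f_p(\lambda)z.$$

This proves the forward implication. Conversely, let $z$ be a common eigenvector. Choose $m$ with $x_m\neq0$, and put $\lambda=(Ax)_mx_m^{-1}$. The right side is then a multiple of $z$ whose $m$th entry vanishes. So it is zero for every $p$, and $Ax=\lambda x$. $\square$

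We will use the theorem of Motzkin and Taussky [16]: if every complex linear combination of two complex matrices is diagonalizable, then the two matrices commute.

**Proposition 3.5 (Left spectral theorem).** *Let $A\in\mathbb H^{N\times N}$ be arbitrary.*

1. *Every axis is diagonalizing if and only if $A_0,\dots,A_3$ commute and are diagonalizable over $\mathbb C$.*

2. *The following are equivalent: (a) three linearly independent axes are unitary; (b) every axis is unitary; (c) $A$ is left-normal.*

Proof. *Part 1.* Commuting diagonalizable matrices have a common eigenbasis, so Lemma 3.4 gives sufficiency.

Suppose that every axis is diagonalizing. Let $0\neq\xi\in\mathbb C^4$ satisfy $\sum_j\xi_j^2=0$, and write $\xi=p+\iota q$ with $p,q\in\mathbb R^4=\mathbb H$. Then $|p|=|q|$ and $p\perp q$, so $\mu=p^{-1}q$ is an axis. By Lemma 3.4, $\sum_j\xi_jA_j=Z_\mu(p)$ is diagonalizable.

For either choice of sign, this applies to all linear combinations of $A_0+\iota A_1$ and $A_2\pm\iota A_3$. By the Motzkin–Taussky theorem, $A_0+\iota A_1$ commutes with both matrices $A_2\pm\iota A_3$, hence with $A_2$. Taking real parts gives $[A_0,A_2]=0$. Permuting the indices shows that all components commute. Finally,

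$$2A_0=(A_0+\iota A_1)+(A_0-\iota A_1)\tag{4}$$

is a sum of commuting diagonalizable matrices, so it is diagonalizable. The same holds for the other components.

*Part 2.* Proposition 3.2 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. Under (b), the two summands in (4) are normal, and they commute by part 1. So $A_0$ is normal, and likewise the other components. This gives (b)$\Rightarrow$(c).

It remains to prove (a)$\Rightarrow$(b). Let $S(p)$ and $K(p)$ be the symmetric and skew-symmetric parts of $A(p)$. The Hermitian part of $Z_\mu(p)$ is $H(p)=S(p)+\iota K(p\mu)$, and $Z_\mu(p)=H(p)+\iota H(p\mu)$. By Lemma 3.4, $\mu$ is unitary if and only if all the $H(p)$ commute. This means that, for all $p,q$,

$$[S(p),S(q)]=[K(p\mu),K(q\mu)],\tag{5}$$

$$[S(p),K(q\mu)]=[S(q),K(p\mu)].\tag{6}$$

Condition (6) is linear in $\mu$, so it passes from three independent axes to all axes.

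To treat (5), note that every real alternating bilinear form on $\mathbb H$ can be written uniquely as

$$\omega(p,q)=\langle p,\ell q+qm\rangle,\qquad \ell,m\text{ pure}.$$

Indeed, $(\ell,m)\mapsto\omega$ is an injective linear map between spaces of dimension six. The form $\omega(p\mu,q\mu)$ corresponds to the pair $(\ell,\mu m\bar\mu)$, and $\mu m\bar\mu=2\langle\mu,m\rangle\mu-m$.

Fix a matrix entry. Let $(\ell,m)$ describe this entry of $[K(p),K(q)]$, and let $(\ell',m')$ describe the same entry of $[S(p),S(q)]$. For this entry, (5) reads

$$\ell'=\ell,\qquad m+m'=2\langle\mu,m\rangle\mu.$$

If this holds for three independent axes, then $m+m'$ is parallel to each of them, so it vanishes. Then $m$ is orthogonal to each of them, so $m=m'=0$. Thus (5) holds for every axis. $\square$

**Proposition 3.6 (Sharpness).** *The real components of*

$$A=\begin{pmatrix}0&I+\mathbf iJ\\ \mathbf jI+\mathbf kJ&0\end{pmatrix}\in\mathbb H^{4\times4}$$

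*do not commute. Nevertheless, every axis other than $\pm\mathbf i$ is diagonalizing, and every axis orthogonal to $\mathbf i$ is unitary.*

Proof. Clearly $[A_0,A_2]\neq0$. Let $\mu\neq\pm\mathbf i$, and put $g_1=1+\mathbf i\mu$ and $g_2=\mathbf j+\mathbf k\mu$. Then

$$|g_1|^2=2-2\langle\mathbf i,\mu\rangle,\qquad |g_2|^2=2+2\langle\mathbf i,\mu\rangle,\qquad \mathbf ig_n=-g_n\mu\quad(n=1,2).$$

So $g_1^{-1}g_2$ is nonzero and commutes with $\mu$. It has two square roots $\pm\tau\in\mathbb C_\mu$.

With $y=(1,\mu)^T$, the identity $Jy=\mu y$ shows that the stacked vectors $(y,\pm y\tau)$ are left eigenvectors, with eigenvalues $\pm g_1\tau$. They are independent, and their inner product $2(1-|\tau|^2)$ vanishes if $\mu\perp\mathbf i$. The same construction for $-\mu$ gives two more eigenvectors, which are orthogonal to the first two. $\square$

## 4 Zero-padded convolution

### 4.1 The Root Condition

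Let $c=(c_{-s},\dots,c_r)$ be a *two-sided* kernel, meaning that $r,s\geq1$ and $c_{-s}c_r\neq0$. Put $d=r+s$, so that the kernel has $d+1$ taps. Zero-padded convolution is the Toeplitz matrix $T_N=[c_{m-n}]_{m,n=1}^N$. (One-sided kernels give triangular matrices, with left spectrum $\{c_0\}$.) Let $\Lambda$ be the set of all subsequential limits of sequences $\lambda_N\in\sigma_l(T_N)$.

With a central variable $t$, define the monic polynomial

$$P_\lambda(t)=c_{-s}^{-1}\Big(\sum_nc_nt^{r-n}-\lambda t^r\Big).$$

A bar over a polynomial conjugates its coefficients. The product $P_\lambda\bar P_\lambda$ is a real polynomial that is nonnegative on $\mathbb R$. Hence

$$P_\lambda\bar P_\lambda=\prod_{j=1}^d(t-z_j)(t-\bar z_j),\qquad \operatorname{Im}z_j\geq0,\qquad 0<|z_1|\leq\dots\leq|z_d|.$$

We put

$$\Sigma=\{\lambda\in\mathbb H:|z_r|=|z_{r+1}|\}.$$

For complex kernels and complex $\lambda$, this condition describes the limit spectrum exactly [11].

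Let $t$ act on two-sided sequences by $(tx)_m=x_{m+1}$. A solution of $P_\lambda(t)x=0$ is determined by any $d$ consecutive entries, and we identify it with $(x_{1-r},\dots,x_s)\in\mathbb H^d$. The shift then acts by an invertible companion matrix $M$. Let $L$ select the first $r$ coordinates and $R$ the last $s$. The zero padding gives

$$\lambda\in\sigma_l(T_N)\iff Lx=0\text{ and }RM^Nx=0\text{ for some }x\neq0.\tag{7}$$

The complex form of $M$ is a block companion matrix with characteristic polynomial $P_\lambda\bar P_\lambda$. So the $z_j$ are the standard right eigenvalues of $M$. Dividing them into disjoint groups splits $\mathbb H^d$ into invariant right subspaces. These are given by Riesz projections, so they depend real-analytically on the coefficients while the groups stay disjoint.

For $\rho>0$, replacing $c_n$ by $\rho^{-n}c_n$ divides every $z_j$ by $\rho$. It changes $T_N$ by a real diagonal similarity, so it preserves $\sigma_l(T_N)$. We call this *rescaling*.

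**Lemma 4.1.** *The map $L$ is bijective on every $M$-invariant right subspace of dimension $r$. The map $R$ is bijective on every such subspace of dimension $s$.*

Proof. Let $E$ be invariant, of dimension $k$, and put $E_j=\{x\in E:x_1=\dots=x_j=0\}$. If $E_{j+1}=E_j$, then $E_j$ is invariant under the shift. Its elements then vanish at all positive indices, so $E_j=0$. The dimensions therefore decrease strictly until they reach zero, and $E_k=0$. Since $ME=E$, no nonzero element of $E$ has $k$ consecutive zeros anywhere. $\square$

**Proposition 4.2.** *For every two-sided kernel, $\Lambda\subseteq\Sigma$.*

Proof. Let $\lambda_*\notin\Sigma$, and rescale so that $|z_r|<1<|z_{r+1}|$ there. Near $\lambda_*$ we have $\mathbb H^d=E_-\oplus E_+$, with dimensions $r$ and $s$, where $M^N|_{E_-}$ and $M^{-N}|_{E_+}$ tend to zero uniformly. Write $x=\xi+M^{-N}\eta$ with $\xi\in E_-$ and $\eta\in E_+$. The equations in (7) become

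$$L\xi+LM^{-N}\eta=0,\qquad RM^N\xi+R\eta=0.$$

By Lemma 4.1, this system tends uniformly to an invertible one. So a fixed neighborhood of $\lambda_*$ contains no left eigenvalue for large $N$. $\square$

### 4.2 Kernels with Three Taps

Let $r=s=1$. Subtracting $c_0I$ and rescaling, we may assume that $c_0=0$ and $|c_1|=|c_{-1}|$. For nonzero $p,q$ we have $\sigma_l(pAq)=p\,\sigma_l(A)\,q$, and the maps $\lambda\mapsto p\lambda q$ include all rotations and dilations of $\mathbb R^4$. Every three-tap kernel thus reduces to

$$c_{-1}=e^{\mathbf i\phi},\qquad c_0=0,\qquad c_1=e^{-\mathbf i\phi},$$

where $2\phi\in[0,\pi]$ is the angle between the outer taps. For $\phi=0$ or $\pi/2$, the matrix is left-normal and Proposition 3.2 applies. The remaining case is that of linearly independent outer taps.

**Proposition 4.3 (Exact left spectrum).** *Let $0<\phi<\pi/2$ and $\theta_k=\pi k/(N+1)$. For the kernel above, $\sigma_l(T_N)$ consists of the points $2\cos\theta_k$, $1\leq k\leq N$, and one circle for each pair of integers $k,l$ with $0<\theta_l<\phi<\theta_k<\pi-\phi$. This circle is the set of $\lambda_0+\omega\mathbf j$, $\omega\in\mathbb C$, with*

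$$\lambda_0=\frac{2\cos\theta_k\cos\theta_l}{\cos\phi},\qquad |\omega|^2=\frac{4(\cos^2\phi-\cos^2\theta_k)(\cos^2\theta_l-\cos^2\phi)}{\cos^2\phi}.\tag{8}$$

*The circles are disjoint, and there are $\phi(\pi-2\phi)N^2/\pi^2+O(N)$ of them. Moreover,*

$$\Lambda=\Sigma=\Big\{\lambda_0+\omega\mathbf j:\ \lambda_0\in\mathbb R,\ \omega\in\mathbb C,\ \lambda_0^2+\frac{|\omega|^2}{\sin^2\phi}\leq4\Big\}.$$

Proof. For $\lambda\in\mathbb C$, the matrix $T_N-\lambda I$ is complex, and we get the classical eigenvalues $2\cos\theta_k$.

Let $\lambda\notin\mathbb C$. Put $a=e^{\mathbf i\phi}$ and $P=at^2-\lambda t+\bar a$. Then

$$F:=P\bar P=t^4-2\langle a,\lambda\rangle t^3+(|\lambda|^2+2\cos2\phi)t^2-2\langle\bar a,\lambda\rangle t+1.$$

Let $y$ be the real solution of $F(t)y=0$ with $y_0=y_1=y_2=0$ and $y_3=1$. Its minimal annihilating polynomial is $F$. The sequence $x=\bar P(t)y$ has entries

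$$x_m=\bar ay_{m+2}-\bar\lambda y_{m+1}+ay_m.$$

It solves $P(t)x=0$, with $x_0=0$ and $x_1\neq0$. By (7), $\lambda$ is a left eigenvalue if and only if $x_{N+1}=0$.

The quaternions $a,\bar a,\bar\lambda$ are linearly independent over $\mathbb R$. So the condition is $y_{N+1}=y_{N+2}=y_{N+3}=0$. Equivalently, $t^{N+1}y=\tau y$ for some real $\tau$, that is, $F$ divides $t^{N+1}-\tau$.

In that case the roots of $F$ are simple and have a common modulus, which is $1$ because $F(0)=1$. None is real, because $F\geq0$ on $\mathbb R$. So the condition holds exactly when the roots are $e^{\pm\mathbf i\psi_1},e^{\pm\mathbf i\psi_2}$, where $0<\psi_2<\psi_1<\pi$ and the numbers $(N+1)\psi_j/\pi$ are integers of equal parity. In other words, $\psi_{1,2}=\theta_k\pm\theta_l$ with $0<\theta_l<\theta_k<\pi-\theta_l$.

Comparing coefficients, $F$ has these roots if and only if

$$\langle a,\lambda\rangle=\langle\bar a,\lambda\rangle=2\cos\theta_k\cos\theta_l,\qquad |\lambda|^2=4(\cos^2\theta_k+\cos^2\theta_l-\cos^2\phi).$$

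This is (8). The value of $|\omega|^2$ is positive exactly when $\theta_l<\phi<\theta_k<\pi-\phi$. Different pairs give different polynomials $F$, hence disjoint circles. The count follows.

Finally, $\lambda\in\Sigma$ means that all roots of $F$ have modulus $1$. The same comparison shows that $\Sigma$ is given by (8) with $(\theta_k,\theta_l)$ replaced by any real pair $(\theta,\theta')$ such that $0\leq\theta'\leq\phi\leq\theta\leq\pi-\phi$. The pairs $(\theta_k,\theta_l)$ become dense in this rectangle, so $\Lambda=\Sigma$ by Proposition 4.2.

Substituting $\cos\theta=\cos\phi\cos\psi$, with $0\leq\psi\leq\pi$, gives

$$\lambda_0=2\cos\theta'\cos\psi,\qquad |\omega|=2\sqrt{\cos^2\theta'-\cos^2\phi}\,\sin\psi.$$

As $\theta'$ runs over $[0,\phi]$, these confocal half-ellipses fill the one with semi-axes $2$ and $2\sin\phi$. $\square$

### 4.3 Kernels with Four or More Taps

Call $\lambda_*\in\Sigma$ *regular* if $z=z_r$ and $w=z_{r+1}$ are distinct and non-real, and no other $z_j$ has their modulus. Near such a point, $z$ and $w$ continue analytically, and so does the splitting

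$$\mathbb H^d=E_-\oplus u\mathbb H\oplus v\mathbb H\oplus E_+,\qquad Mu=uz,\qquad Mv=vw.$$

Here $E_-$ belongs to the $r-1$ smaller roots and $E_+$ to the $s-1$ larger roots. By Lemma 4.1, there are unique nonzero quaternions $\alpha,\beta$ with

$$L(u\alpha-v)\in LE_-,\qquad R(u\beta-v)\in RE_+.\tag{9}$$

They describe how the two ends of the signal couple the modes $u$ and $v$. For $\alpha=\alpha_1+\alpha_2\mathbf j$ with $\alpha_1,\alpha_2\in\mathbb C$, put

$$\gamma(\alpha)=\langle\mathbf i,\alpha\mathbf i\alpha^{-1}\rangle=\frac{|\alpha_1|^2-|\alpha_2|^2}{|\alpha|^2},$$

and define

$$h=\log|z/w|,\qquad g=\gamma(\alpha)-\gamma(\beta).$$

The function $\gamma$ is unchanged by inversion and by nonzero complex factors on either side. So $g$ does not depend on the choice of $u,v$ or on the order of $z,w$. Both $h$ and $g$ are locally analytic in the coefficients of $P_\lambda$. Locally $\Sigma=\{h=0\}$, and $g=0$ is the second condition announced in the Introduction. We need three lemmas.

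**Lemma 4.4.** *On a ball about a regular point, and for large $N$,*

$$\lambda\in\sigma_l(T_N)\iff z^N\alpha=(\beta+\varepsilon_N)w^N,\tag{10}$$

*where the functions $\varepsilon_N(\lambda)$ tend to zero exponentially in $C^1$. In particular, $g=0$ at every regular point of $\Lambda$.*

Proof. Rescale so that $|z|=|w|=1$ at the given point. This changes neither $\alpha,\beta$ nor the form of (10). Use analytic bases of $E_\pm$. Choose $\delta<1$ close to $1$, and then a small ball, so that in $C^1$ on this ball

$$M^N|_{E_-},\ M^{-N}|_{E_+}=O(\delta^{4N}),\qquad z^{\pm N},\ w^{\pm N}=O(\delta^{-N}).$$

Write $x=\xi+ua-vb+M^{-N}\eta$, with $\xi\in E_-$, $\eta\in E_+$ and $a,b\in\mathbb H$. The equations in (7) are equivalent to $a'=z^Na$ together with

$$L\xi+Lua+LM^{-N}\eta=Lvb,\qquad R\eta+Rua'+RM^N\xi=Rvw^Nb.$$

Regard the last two equations as a square system for $(\xi,a,\eta,a')$. It is an $O(\delta^{4N})$ perturbation of a system that is invertible by Lemma 4.1. By (9), its unique solution has

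$$a=(\alpha+\varepsilon)b,\qquad a'=(\beta w^N+\varepsilon')b,$$

where $\varepsilon,\varepsilon'=O(\delta^{3N})$ in $C^1$. This solution is nonzero exactly when $b\neq0$. The remaining equation $a'=z^Na$ is therefore (10), with $\varepsilon_N=(\varepsilon'-z^N\varepsilon)w^{-N}=O(\delta^N)$.

Applying $\gamma$ to (10) gives $\gamma(\alpha)=\gamma(\beta+\varepsilon_N)$. Passing to the limit proves the last claim. $\square$

Call a regular point *nondegenerate* if $g=0$ and $|\gamma(\alpha)|<1$ there, and the map

$$\Phi(\lambda)=(h,\ g,\ \arg z-\arg w,\ \arg z+\arg w)\in\mathbb R^4$$

has an invertible derivative there.

**Lemma 4.5.** *A nondegenerate point has an open neighborhood $U$ such that $\Lambda\cap U=\{\lambda\in U:h=g=0\}$ and $\#(\sigma_l(T_N)\cap U)=\kappa N^2+O(N)$, with $\kappa>0$.*

Proof. Write $\beta'=\beta+\varepsilon_N=\beta_1'+\beta_2'\mathbf j$. Near the point, and for large $N$, the numbers $\alpha_1,\alpha_2,\beta_1',\beta_2'$ are bounded away from zero. Since $\mathbf jw=\bar w\mathbf j$, equation (10) splits into

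$$(z/w)^N=\beta_1'/\alpha_1,\qquad (z/\bar w)^N=\beta_2'/\alpha_2.$$

Take moduli and arguments, using fixed local branches. These equations then say that $\Phi_N(\lambda)\in\{(0,0)\}\times\frac{2\pi}N\mathbb Z^2$, where

$$\Phi_N=\Phi-\Big(\frac1N\log\Big|\frac{\beta_1'}{\alpha_1}\Big|,\ \ \gamma(\beta')-\gamma(\beta),\ \ \frac1N\arg\frac{\beta_1'}{\alpha_1},\ \ \frac1N\arg\frac{\beta_2'}{\alpha_2}\Big).$$

Choose $U$ so that $\Phi$ maps it diffeomorphically onto a small open box $Q'\times Q$, with $0\in Q'\subset\mathbb R^2$ and $Q\subset\mathbb R^2$. On a slightly larger box, $\Phi_N\circ\Phi^{-1}$ is the identity plus $O(1/N)$ in $C^1$. It is therefore injective for large $N$. By the contraction principle, each point of $Q'\times Q$ has a preimage at distance $O(1/N)$.

So the eigenvalues in $U$ correspond one-to-one to the points of $\frac{2\pi}N\mathbb Z^2$ in $Q$, except for $O(N)$ points near $\partial Q$. This gives the count, with $\kappa=\operatorname{area}(Q)/4\pi^2$. These lattice points become dense in $Q$, which gives the limit set. $\square$

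**Lemma 4.6.** *For all $r,s\geq1$ with $r+s\geq3$, the kernels that have a nondegenerate point form a nonempty open set.*

Proof. Openness follows from the implicit function theorem. We construct an example with four taps and then enlarge the support.

*The case $(r,s)=(1,2)$.* Take $c_1=p$, $c_0=0$, $c_{-1}=1$ and $c_{-2}=\epsilon e$, where $\epsilon$ is small and real, and put

$$p=\tfrac12(1+\sqrt2\,\mathbf i-\mathbf j),\qquad e=\mathbf k-\mathbf i,\qquad \lambda_*=\tfrac12(\sqrt2+\mathbf i-\mathbf k).$$

The sequence $(q^m)_m$ solves the recurrence when

$$\epsilon eq^3+q^2-\lambda q+p=0.$$

At $(\lambda,\epsilon)=(\lambda_*,0)$, substitution shows that $q_1=\mathbf i$ and $q_2=(1+\mathbf j)/\sqrt2$ are roots. The derivative at $q_n$ is $\eta\mapsto\eta q_n-(\lambda_*-q_n)\eta$. It is invertible, because $q_n$ and $\lambda_*-q_n$ have different real parts. So $q_1,q_2$ and their axes $\mu_n=V(q_n)/|V(q_n)|$ continue analytically in $(\lambda,\epsilon)$.

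For $\epsilon\neq0$ there is also a large root $\zeta^{-1}$. Here $\zeta=-\epsilon e+O(\epsilon^2)$ is the analytic solution of $\epsilon e+\zeta-\lambda\zeta^2+p\zeta^3=0$.

The modes are $u=(q_1^mu_0)_m$ and $v=(q_2^mv_0)_m$, where $q_1u_0=u_0z$ and $q_2v_0=v_0w$. We have $E_-=0$, and $RE_+$ is the kernel of $(y_1,y_2)\mapsto y_1-\zeta y_2$. Thus (9) reads

$$u_0\alpha=v_0,\qquad (1-\zeta q_1)u_0z\beta=(1-\zeta q_2)v_0w.$$

It follows that $\gamma(\alpha)=\langle\mu_1,\mu_2\rangle$ and $\gamma(\beta)=\langle\mu_1',\mu_2'\rangle$, where

$$\mu_n'=(1-\zeta q_n)\mu_n(1-\zeta q_n)^{-1}=\mu_n+2\epsilon(e\times\mu_n)q_n+O(\epsilon^2).$$

Hence $g/\epsilon$ extends analytically to $\epsilon=0$. Its value there is $\langle e,W(\lambda)\rangle$, where the pure quaternion $W$ is defined by

$$\langle f,W\rangle=-2\langle(f\times\mu_1)q_1,\mu_2\rangle-2\langle(f\times\mu_2)q_2,\mu_1\rangle\qquad\text{for all pure }f.$$

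At $\lambda_*$ we have $\mu_1=\mathbf i$ and $\mu_2=\mathbf j$. This gives $W=\sqrt2\,\mathbf i+2\mathbf j+\sqrt2\,\mathbf k$, so $\langle e,W\rangle=0$. Also $h=0$ and $\gamma(\alpha)=0$ there.

Next we check the derivative in $\lambda$ at $\epsilon=0$. For $P=t^2-\lambda t+p$ we have $|zw|=1$. So the coefficients of $P\bar P$ express $\langle1,\lambda\rangle$, $\langle p,\lambda\rangle$ and $|\lambda|^2$ as smooth functions of $(h,\arg z,\arg w)$. Their gradients $1,p,2\lambda_*$ are independent. Therefore $(h,\arg z,\arg w)$ has rank three at $\lambda_*$.

Put $n=\sqrt2\,\mathbf i-\mathbf j$. Conjugation by $\exp(\tau n/2)$, $\tau\in\mathbb R$, fixes $p$ and rotates $\lambda_*,q_1,q_2,W$ together. Along this curve $z$ and $w$ are constant, while $\langle e,W\rangle$ has derivative

$$\langle e,n\times W\rangle=4\sqrt2\neq0$$

at $\tau=0$. So $(h,g/\epsilon,\arg z,\arg w)$ has an invertible derivative in $\lambda$ at $(\lambda_*,0)$. The implicit function theorem gives a nondegenerate point for every small $\epsilon\neq0$.

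*From $(r,s)$ to $(r+1,s)$.* Append a tap $c_{r+1}$, initially zero, and let $\tilde M$ be the larger companion matrix. The projection $\pi$ that drops the first coordinate satisfies $\pi\tilde M=M\pi$, and its kernel belongs to the new root $0$. Thus $\tilde E_-=\pi^{-1}E_-$, and $\pi$ identifies the other three summands with the old ones.

The systems (9) remain invertible and give the same $\alpha,\beta$. So $\Phi$ is unchanged at $c_{r+1}=0$, and it is analytic in $c_{r+1}$ near $0$. The nondegenerate point persists for small $c_{r+1}\neq0$.

*From $(r,s)$ to $(s,r)$.* Reverse the kernel and the solutions by $c_n\mapsto c_{-n}$ and $x_m\mapsto x_{1-m}$. This replaces $z,w$ by $1/\bar z,1/\bar w$ and exchanges $\gamma(\alpha)$ with $\gamma(\beta)$. It only changes the signs of $h$ and $g$ in $\Phi$, so it preserves nondegeneracy.

Starting from $(1,2)$, these two operations reach every required pair. $\square$

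**Proposition 4.7 (Longer kernels).** *Fix $r,s\geq1$ with $r+s\geq3$.*

1. *For all kernels outside a semialgebraic set of positive codimension, $\Lambda$ is contained in a semialgebraic set of dimension at most two.*

2. *Each kernel in some nonempty open set has an open region $U\subset\mathbb H$ in which $\Sigma$ is a three-dimensional manifold, $\Lambda$ is a nonempty two-dimensional manifold, and*
$$\#(\sigma_l(T_N)\cap U)=\kappa N^2+O(N),\qquad \kappa>0.$$
*In particular, $\Lambda\neq\Sigma$ for these kernels.*

Proof. Part 2 follows from Lemmas 4.5 and 4.6.

For part 1, note that regularity and the value of $g$ depend only on the polynomial $P_\lambda$. Consider the monic polynomials of degree $d$ with nonzero constant term and $|z_r|=|z_{r+1}|$. Let $\mathcal B$ consist of those that are either not regular, or regular with $g=0$. This set is semialgebraic by the Tarski–Seidenberg theorem. By Proposition 4.2 and Lemma 4.4, $\lambda\in\Lambda$ implies $P_\lambda\in\mathcal B$. We claim that $\dim\mathcal B\leq4d-2$.

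For any ordering of the $z_j$, a monic polynomial factors as $(t-y_1)\cdots(t-y_d)$ with $y_j$ similar to $z_j$ (cf. [17]). Indeed, a solution $x_m=x_0z_d^m$ gives the right factor $t-x_0z_dx_0^{-1}$, and one continues by induction. So every polynomial under consideration comes from the set

$$Y=\{y\in\mathbb H^d:\ 0<|y_1|\leq\dots\leq|y_r|=|y_{r+1}|\leq\dots\leq|y_d|,\ \ \operatorname{Re}y_r\leq\operatorname{Re}y_{r+1}\}.$$

Let $Y^\circ$ be the subset where all these inequalities are strict and $y_r,y_{r+1}$ are non-real. In polar coordinates it is the product of a convex set, two 2-spheres and $d-2$ three-spheres. It is therefore a connected analytic manifold of dimension $4d-1$. It is dense in $Y$, and $\dim(Y\setminus Y^\circ)\leq4d-2$.

On $Y^\circ$ the polynomials are regular and $g$ is analytic. If $g$ vanished identically there, then by continuity it would vanish at every regular polynomial. This is impossible, because $dh$ and $dg$ are independent at the point given by Lemma 4.6. So the zero set of $g$ in $Y^\circ$ has dimension at most $4d-2$. Semialgebraic maps do not increase dimension [18], and the claim follows.

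The map $(c,\lambda)\mapsto(P_\lambda,c_{-s},\lambda)$ is injective and semialgebraic. Hence the pairs $(c,\lambda)$ with $P_\lambda\in\mathcal B$ form a set of dimension at most $4d+6$. The kernels whose fiber has dimension at least three form a semialgebraic set of dimension at most $4d+3$. The space of kernels has dimension $4d+4$, which proves part 1. $\square$

## 5 Application: Stability of left eigenvalues and the Lipschitz constant

*Stability.* The distance from $A-\lambda I$ to the singular matrices is $s_{\min}(A-\lambda I)$. Proposition 3.2 therefore gives the following.

**Corollary 5.1.** *If $A$ is left-normal and $\epsilon\geq0$, then*

$$\bigcup_{\|E\|\leq\epsilon}\sigma_l(A+E)=\{\lambda:\operatorname{dist}(\lambda,\sigma_l(A))\leq\epsilon\},$$

*where $E$ ranges over all quaternion matrices of the same size.*

For a left-normal matrix, the minimal residual used as a certificate in [7] is thus exactly the distance from the computed value to the left spectrum.

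*Computing and bounding the Lipschitz constant.* For a circular convolution $C$, Proposition 3.2 gives

$$\|C\|^2=\max_{k,\mu}|\lambda_k^\mu|^2=\max_k\big(|a_k|^2+|b_k|^2+2|V(\bar b_ka_k)|\big).$$

Clipping the singular values at a level $\tau$, as in [3, 19], takes four steps:

1. Compute $a_k,b_k$ by one QFT (Corollary 3.3).
2. For each pair $\{k,-k\}$, choose an axis $\nu_k$ parallel to $V(\bar b_ka_k)$, arbitrary if this vector is zero. Put $\lambda_\pm=a_k\pm b_k\nu_k$.
3. Project $\lambda_\pm$ radially onto the closed ball of radius $\tau$, obtaining $\check\lambda_\pm$.
4. Put $\check a_k=(\check\lambda_++\check\lambda_-)/2$ and $\check b_k=(\check\lambda_--\check\lambda_+)\nu_k/2$. Invert the QFT whose values at $\pm k$ are $\check a_k\pm\check b_k\mu$.

The result is exact, because the Fourier vectors with axes $\pm\nu_k$ are right singular vectors, and step 3 rescales their images by the required real factors. The cost has the same order as in [3], and no $2\times2$ quaternion SVD is needed.

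## 6 Conclusion

The QFT, taken over all axes, gives the whole left spectrum of a circular convolution. With an axis adapted to each frequency, it also gives the singular value decomposition. The matrices that have orthonormal left eigenbases for every axis are exactly the left-normal ones, and three independent axes suffice to recognize them.

Zero padding leads to a different structure, which we have determined completely for three taps. For longer kernels our count is local and is proved for an open set of kernels. We have not determined the total number of left eigenvalues for a generic long kernel, the limit set at non-regular points, or the effect of zero padding in two dimensions.

## Appendix: Notation conventions

We identify $\mathbb H$ with $\mathbb R^4$, with inner product $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. The vector part of $q$ is $V(q)=q-\operatorname{Re}q$, and $q$ is pure if $\operatorname{Re}q=0$. The cross product of pure quaternions is written $\times$. Outside Section 3.3, $\mathbb C$ means $\mathbb R+\mathbb R\mathbf i$.

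The space $\mathbb H^N$ is a right vector space with inner product $x^Hy$, where $H$ denotes the conjugate transpose. The left spectrum $\sigma_l(A)$ is the set of $\lambda$ such that $Ax=\lambda x$ for some $x\neq0$. We write $\|A\|$ for the spectral norm and $s_{\min}(A)$ for the smallest singular value.

Dimensions of right subspaces are taken over $\mathbb H$. Dimensions of manifolds and semialgebraic sets are taken over $\mathbb R$, and "analytic" means real-analytic.
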